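# A Short Proof of the Worst-Case Efficiency Loss of Non-Profit Utilities with Average Cost Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-profit utility that charges the average cost of energy gives strategic customers a reason to overconsume. Barreto, Mojica-Nava, and Quijano showed that the ratio of equilibrium surplus to optimal surplus is nonnegative, and that it tends to zero for a growing population of identical users with linear valuations and a linear price. Their proof goes through the limiting behavior of both demands. The classical alternative solves a Cournot game explicitly.

In this work we prove the theorem without derivatives, without auxiliary lemmas, and without finding either the equilibrium or the optimum. We let each user try two demands, zero and twice the average, and we compare the optimum with half of the equilibrium. The same two deviations show that the surplus vanishes for identical concave valuations and any strictly convex cost with unbounded marginal cost, provided that the initial marginal valuation exceeds the initial price. For such users and a linear price, we also recover the limiting demand ratio of two.

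## 1. Introduction

Under average cost pricing, a customer who consumes more raises the price for everyone and bears only part of the increase. Barreto, Mojica-Nava, and Quijano [1] study this effect for non-profit electric utilities. They measure it with the *price of anarchy*, the worst ratio between the customer surplus at a Nash equilibrium and the optimal customer surplus.

Their main theorem [1, Theorem 3] says that this ratio is never negative, and that it tends to zero with the number of users $N$ when the users share a linear valuation and the price is linear. A companion result [1, Lemma 1] says that identical users facing a linear price consume, in the limit, twice the optimal demand.

Here we give a direct reason for the loss. Any user could buy twice the average demand, and in a large population this would barely move the price. With linear valuations, that user would earn almost twice the average profit. At an equilibrium nobody gains by such a change, so the total surplus is at least twice itself, up to a small error. Hence, the total surplus is small.

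### 1.1. Literature Review

The proof in [1] starts from the first order conditions of the optimum and the equilibrium. It compares the two demands, studies their limits, and finds the limit of their ratio. It then passes from demands to surpluses through concavity estimates and an auxiliary fractional function.

The phenomenon itself is classical. It is the dissipation of rent in a common resource described by Gordon [2]. With linear valuations the game is a Cournot oligopoly [3], whose competitive limit is studied by Ruffin [4] and Novshek [5].

Several works give estimates for finite populations. Moulin [6] shows that average cost sharing with a quadratic cost has a price of anarchy of order $1/N$. Harks and Miller [7] bound the worst-case efficiency of this and other cost sharing methods. Tsitsiklis and Xu [8] bound Cournot profit from below in terms of collusive profit, and their bounds are tight for affine demand.

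The shortest earlier route to [1, Theorem 3] that we know combines the option of consuming nothing with the textbook Cournot calculation. That calculation derives the best responses, including the corner at zero, and shows that the $N$ coupled conditions have only the symmetric solution. It then solves for that solution, maximizes the total surplus, and divides.

Our argument borrows three standard ideas. First, a player who can opt out has a nonnegative equilibrium payoff. Second, a small participant can exploit any sizable margin, as in free entry arguments for the competitive limit [5], [9, Section 7.4]. Third, one can add up one equilibrium inequality per player, as in Roughgarden's smoothness framework [10]. Our addition is the deviation to twice the average demand, which turns the summed lower bound on the surplus into an upper bound. We are not aware of an earlier proof that uses this choice.

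### 1.2. Contributions

- We prove [1, Theorem 3] in full, with the explicit bound $16/N$ in its linear case. Three substitutions replace the best responses, the corner cases, the symmetry argument, and the two optimization problems.
- We use the same inequality for identical concave valuations and strictly convex costs with unbounded marginal cost, where closed forms are generally unavailable. For linear prices this also gives [1, Lemma 1].

The contribution is the proof. The rate $1/N$ is known, and the Cournot calculation gives a better constant (see Example 1). We do not revisit the incentive mechanisms of [1].

### 1.3. Organization of the Paper

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix, and none of them relies on a cited result.

## 2. Background

This section recalls the model of [1].

### 2.1. Notation

The users form the set $\mathcal P=\{1,\dots,N\}$. A demand profile is a vector $\boldsymbol q\in\mathbb R^N_{\ge0}$, with total demand $\|\boldsymbol q\|=\sum_i q_i$. The demands of the users other than $i$ form the vector $\boldsymbol q_{-i}$. A dot marks a derivative, which is one-sided at zero.

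### 2.2. Model of the Electricity System

Supplying $g$ units of energy costs $C(g)$, and the utility charges $p(g)=C(g)/g$ per unit. User $i$ has a valuation $v_i$ and earns the profit
$$U_i(q_i,\boldsymbol q_{-i})=v_i(q_i)-q_i\,p(\|\boldsymbol q\|).$$
We keep the hypotheses of [1].

**Assumption 1.**

1. Each $v_i:\mathbb R_{\ge0}\to\mathbb R$ is concave, non-decreasing, and twice differentiable, with $v_i(0)=0$.
2. The cost $C:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is strictly convex and differentiable, and it is positive on $(0,\infty)$.
3. The price $p$ is increasing on $(0,\infty)$.

These conditions force $C(0)=0$, because $0\le C(g)\le g\,p(1)$ for $0<g\le1$. With $p(0)=\dot C(0)$, the price is continuous on $\mathbb R_{\ge0}$, and strict convexity makes it strictly increasing. As in [1], a *linear* price has the form $p(g)=\beta g+b$, where necessarily $\beta>0$.

### 2.3. System with Strategic Users

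#### 2.3.1. Optimal Equilibrium

The customer surplus is
$$S(\boldsymbol q)=\sum_{i\in\mathcal P}U_i(q_i,\boldsymbol q_{-i})=\sum_{i\in\mathcal P}v_i(q_i)-\|\boldsymbol q\|\,p(\|\boldsymbol q\|).$$
An *optimal demand* $\boldsymbol\mu$ is any maximizer of $S$. In particular, $S(\boldsymbol\mu)\ge S(\boldsymbol 0)=0$.

#### 2.3.2. Nash Equilibrium

**Definition 1.** A profile $\boldsymbol\xi$ is a *Nash equilibrium* (NE) if $U_i(\xi_i,\boldsymbol\xi_{-i})\ge U_i(x,\boldsymbol\xi_{-i})$ for each user $i$ and each $x\ge0$.

The *efficiency ratio* is
$$r(\boldsymbol\xi,\boldsymbol\mu)=\frac{S(\boldsymbol\xi)}{S(\boldsymbol\mu)},$$
which is defined when $S(\boldsymbol\mu)>0$. Our results apply to every NE, so they cover the worst one and do not require uniqueness.

## 3. Electricity System Inefficiency

The first result is [1, Theorem 3] with an explicit rate. The hypothesis in [1] that $\dot C$ is unbounded is not needed for it.

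**Theorem 1.** *Under Assumption 1, let $\boldsymbol\xi$ be a NE and $\boldsymbol\mu$ an optimal demand. Then $S(\boldsymbol\xi)\ge0$, so $r(\boldsymbol\xi,\boldsymbol\mu)\ge0$ whenever the ratio is defined. If all users have the valuation $v_i(x)=\alpha x$ with $\alpha>p(0)$, and $p$ is linear, then the ratio is defined and*
$$0\le r(\boldsymbol\xi,\boldsymbol\mu)\le\frac{16}{N}.$$
*In particular, in this case $r(\boldsymbol\xi,\boldsymbol\mu)\to0$ as $N\to\infty$.*

The next result shows that, for identical users, the limit requires neither linearity hypothesis. Its last assertion is [1, Lemma 1].

**Theorem 2.** *Fix a valuation $v$ and a cost $C$ that satisfy Assumption 1, with $\dot C$ unbounded and $\dot v(0)>p(0)$. For each $N$, let $\boldsymbol\xi$ be a NE and $\boldsymbol\mu$ an optimal demand of the system in which all $N$ users have valuation $v$. Then, as $N\to\infty$,*
$$p(\|\boldsymbol\xi\|)\to\dot v(0),\qquad S(\boldsymbol\xi)\to0,\qquad r(\boldsymbol\xi,\boldsymbol\mu)\to0.$$
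*If $p$ is also linear, then $\|\boldsymbol\xi\|/\|\boldsymbol\mu\|\to2$.*

For completeness, we record that two is the largest possible demand ratio under a linear price, even when the users differ. Bounds of this kind appear in [11, Theorem 2]. Neither theorem above depends on this fact.

**Proposition 1.** *Under Assumption 1, every NE $\boldsymbol\xi$ and optimal demand $\boldsymbol\mu$ satisfy $\|\boldsymbol\mu\|\le\|\boldsymbol\xi\|$. If $p$ is linear, then also $\|\boldsymbol\xi\|\le2\|\boldsymbol\mu\|$.*

**Remark 1.** The user-by-user inequality $\xi_i\ge\mu_i$ stated in [1, Theorem 2] can fail when valuations differ. Take $N=2$, $p(g)=g$, $v_1(x)=5x$, and $v_2(x)=4x$. The profile $\boldsymbol\xi=(2,1)$ is a NE, because the two users maximize $x(4-x)$ and $x(2-x)$, respectively. The optimum is $\boldsymbol\mu=(5/2,0)$, so $\xi_1<\mu_1$. Our proofs do not use that inequality.

**Example 1.** Let us compare Theorem 1 with the classical Cournot solution. Take $v_i(x)=\alpha x$ and $p(g)=\beta g+b$, and put $K=(\alpha-b)/\beta>0$. If every other user consumes $K/(N+1)$, a demand $x$ earns $\beta x\,(2K/(N+1)-x)$, which is largest at $x=K/(N+1)$. Thus $\xi_i=K/(N+1)$ is a NE, with surplus $\beta K^2N/(N+1)^2$. The optimal surplus is $\beta K^2/4$, so
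$$r(\boldsymbol\xi,\boldsymbol\mu)=\frac{4N}{(N+1)^2}.$$
The bound $16/N$ therefore has the right order, and asymptotically it loses a factor of four.

## 4. Conclusions and Future Directions

The worst-case efficiency loss of average cost pricing follows from two options that every user has. The option of buying nothing keeps the equilibrium surplus nonnegative. For identical users, under the hypotheses of Theorem 2, the option of buying twice the average drives it to zero.

The argument never describes the equilibrium. It may therefore be useful in models with uncertain demand or several coupled periods, where equilibria are harder to compute.

## 5. Appendix

### 5.1. Price of Anarchy

**Proof of Theorem 1.** Write $g=\|\boldsymbol\xi\|$ and $s=S(\boldsymbol\xi)$. A user who switches to a demand $x\ge0$ pays at most $p(g+x)$ per unit, and does not gain by the switch. Summing over the users gives
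$$s\ \ge\ \sum_{i\in\mathcal P}v_i(x)-Nx\,p(g+x).\tag{1}$$
Taking $x=0$ gives $s\ge0$.

Now let $v_i(x)=\alpha x$, and let $p$ be linear with slope $\beta$. Then $s=g(\alpha-p(g))$. Taking $x=2g/N$ in (1) gives
$$s\ \ge\ 2g\Big(\alpha-p(g)-\frac{2\beta g}{N}\Big)=2s-\frac{4\beta g^2}{N}.$$
Halving all the demands gives
$$S(\boldsymbol\mu)\ \ge\ S(\boldsymbol\xi/2)=\frac s2+\frac{\beta g^2}{4}\ \ge\ \frac{\beta g^2}{4}.$$
Therefore $s\le4\beta g^2/N\le16\,S(\boldsymbol\mu)/N$. Finally, $S(\boldsymbol\mu)>0$, because $\alpha>p(0)$ makes a small positive demand profitable. ∎

### 5.2. Identical Users with Concave Valuations

Inequality (1) used only the monotonicity of $p$, so we can make the same substitution here.

**Proof of Theorem 2.** Put $\alpha=\dot v(0)$, and let $g$ and $s$ be as above. Convexity gives $C(2z)\ge z\,\dot C(z)$, so $p(2z)\ge\dot C(z)/2$ and $p$ is unbounded. Hence, there is a unique $K>0$ with $p(K)=\alpha$. Concavity gives $v(x)\le\alpha x$, so every profile satisfies
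$$S(\boldsymbol q)\le F(\|\boldsymbol q\|),\qquad\text{where } F(z)=z\,(\alpha-p(z)).\tag{2}$$

Since $\alpha>p(0)$, we can fix $x_0>0$ with $c=v(x_0)-x_0\,p(x_0)>0$. A lone consumer of $x_0$ units earns $c$. Therefore $S(\boldsymbol\mu)\ge c$ for every $N$, and the zero profile is not a NE. Together with $0\le s\le F(g)$, this gives $0<g\le K$.

Take $x=2g/N$ in (1), divide by $g$, and use (2):
$$\alpha-p(g)\ \ge\ \frac sg\ \ge\ 2\Big(\frac{v(x)}{x}-p(g+x)\Big)=2\big(\alpha-p(g)\big)-2\varepsilon_N,$$
where
$$\varepsilon_N=\Big(\alpha-\frac{v(x)}{x}\Big)+\big(p(g+x)-p(g)\big).$$
Because $0<x\le2K/N$, the definition of $\alpha$ and the uniform continuity of $p$ on $[0,3K]$ give $\varepsilon_N\to0$. The first three limits now follow from
$$0\le\alpha-p(g)\le2\varepsilon_N,\qquad 0\le s\le2K\varepsilon_N,\qquad 0\le r(\boldsymbol\xi,\boldsymbol\mu)\le s/c.$$

Suppose now that $p$ is linear with slope $\beta$. Then $\alpha-p(g)=\beta(K-g)$, so $g\to K$. Moreover,
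$$F(z)=F(K/2)-\beta\,(z-K/2)^2.$$
Comparing $\boldsymbol\mu$ with the equal division of $K/2$ units gives
$$F(\|\boldsymbol\mu\|)\ \ge\ S(\boldsymbol\mu)\ \ge\ N\,v\Big(\frac{K}{2N}\Big)-C\Big(\frac K2\Big)\ \longrightarrow\ F(K/2).$$
Hence $\|\boldsymbol\mu\|\to K/2$, and $\|\boldsymbol\xi\|/\|\boldsymbol\mu\|\to2$. ∎

### 5.3. Bounds on the Total Demand

This supplementary proof is the usual comparison of first order conditions.

**Proof of Proposition 1.** Write $g=\|\boldsymbol\xi\|$ and $m=\|\boldsymbol\mu\|$. The marginal payment of user $j$ at $\boldsymbol\xi$ is $\tau_j=p(g)+\xi_j\,\dot p(g)$, read as $p(0)$ if $g=0$. It satisfies $p(g)\le\tau_j\le\dot C(g)$. The necessary conditions for a maximum give $\dot v_j(\xi_j)\le\tau_j$, with equality if $\xi_j>0$. They also give $\dot v_j(\mu_j)\le\dot C(m)$, with equality if $\mu_j>0$.

If $g<m$, some user has $\xi_j<\mu_j$. By concavity,
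$$\dot C(m)=\dot v_j(\mu_j)\le\dot v_j(\xi_j)\le\dot C(g),$$
which contradicts the strict convexity of $C$. Thus $m\le g$.

If $p$ is linear and $g>m$, some user has $\xi_j>\mu_j$. Then
$$p(g)\le\dot v_j(\xi_j)\le\dot v_j(\mu_j)\le\dot C(m)=p(2m),$$
so $g\le2m$. The bound is immediate when $g=m$. ∎
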